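# A constant-factor approximation algorithm for the metric multilevel facility location problem with individual entry and exit levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the metric multilevel facility location problem in which every demand point uses its own interval of consecutive levels. The amount it carries between levels may decrease arbitrarily, and may increase by at most what is supplied along the way. We give a deterministic polynomial time algorithm whose guarantee is a (large) constant, independent of the number of levels. It rounds the edge-based linear program of Gabor and van Ommeren, and it can keep the opening costs within a factor $1+\varepsilon$ of their fractional value.

When levels are read as periods, this gives a constant guarantee for a multi-period problem with opening costs paid per period. Customers arrive with a stock, move and leave, and the stock is transferred between facilities at a cost proportional to the distance.

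*Key words:* facility location, approximation algorithms, LP-rounding, dynamic facility location

## 1 Introduction

Facility location models weigh the cost of opening facilities against the cost of transporting demand to them. In the *multilevel facility location problem* (MFLP), the set $F$ of facilities is partitioned into nonempty levels $V_1,\dots,V_n$. Facility $i$ costs $f_i\ge0$ and has unlimited capacity. Every demand point sends one unit through an open facility on each level, so all demand points enter at level 1 and leave at level $n$.

We drop this uniformity. In the *interval multilevel facility location problem* (IMFLP), each demand point $k\in D$ comes with:

- an interval of levels $I_k=\{s_k,\dots,t_k\}$;
- for each $l\in I_k$, an amount $a_{kl}\ge0$, supplied from a point $o_{kl}$ to the facility used by $k$ on level $l$;
- for each $l\in I_k\setminus\{s_k\}$, an amount $w_{kl}\ge0$, carried from level $l-1$ to level $l$.

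The facilities and the points $o_{kl}$ lie in one metric space with distance $c$, and may share locations. We put $w_{ks_k}=0$ and assume that facilities do not create goods:
$$w_{k,l+1}\le w_{kl}+a_{kl},\qquad s_k\le l<t_k. \tag{1}$$
Demand point $k$ needs an open facility $p_l\in V_l$ for each $l\in I_k$, and pays
$$\mathrm{cost}_k(p)=\sum_{l=s_k}^{t_k}a_{kl}\,c(o_{kl},p_l)+\sum_{l=s_k+1}^{t_k}w_{kl}\,c(p_{l-1},p_l).$$
The objective is to minimize the sum of these transportation costs and the opening costs. The metric assumption and condition (1) are part of the definition of the IMFLP.

Besides the MFLP, the model covers supply chains in which products pass through different consecutive stages, and cache hierarchies in which each user has its own miss rates. It also covers a multi-period problem. Let $V_l$ contain a copy of every site, priced at its operating cost in period $l$. Customer $k$ is present during $I_k$, with a position and a demand that may change in every period. It brings along a stock $w_k$, which is counted in $a_{ks_k}$ and must be moved whenever the customer is reassigned.

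A $\rho$-approximation algorithm runs in polynomial time and finds a solution within a factor $\rho$ of the optimum. For $n=1$, the first constant $\rho$ is due to Shmoys, Tardos and Aardal [14]. The lower bound $1.463\ldots$ of Guha and Khuller [8] has recently been matched; see Hajiaghayi, Mahdian and Mirrokni [10], who build on a result of OpenAI.

For the MFLP, Aardal, Chudak and Shmoys [1] obtained the guarantee 3 from a linear program with a variable for every path. Gabor and van Ommeren [7] reached the same guarantee with a program of polynomial size, which assigns demand points to edges between consecutive levels. Byrka and Rybicki [5] went below 3 for fixed $n$, and Krishnaswamy and Sviridenko [12] proved a hardness bound of 1.61. Guha, Meyerson and Munagala [9] gave a constant guarantee when traffic decreases at rates common to all demand points. In all these models, every demand point uses the same levels.

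Multi-period facility location with reassignment costs was studied by Eisenstat, Mathieu and Schabanel [6], who obtained a logarithmic guarantee. An, Norouzi-Fard and Svensson [2] improved it to a constant when opening costs are paid per period. Their metric may change over time, but a reassignment has a fixed price, whatever the distance between the two facilities. We know of no earlier constant guarantee for the IMFLP, even when each demand point carries one unit from a single source.

Our first contribution is such a guarantee. For every fixed $\varepsilon\in(0,1]$, we round any solution of the edge formulation of the IMFLP in deterministic polynomial time. The opening costs grow by a factor of at most $1+\varepsilon$, and the transportation costs by a factor $2^{O(1/\varepsilon^2)}$. The constant is very large, and we do not improve the known guarantees for the MFLP itself.

The clustering of [1,7] does not carry over, because a cluster center can serve others only on its own levels. A demand point with a long interval may meet many centers with short intervals. Following all of them costs many detours, while opening a separate path charges the same fractional facilities again.

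Our second contribution resolves this conflict through the level structure emphasized in [7]. We show that fractional flows can be *subtracted*: a signed combination of paths can be replaced by a true flow that uses only the positive part of its facility loads (Lemma 1). A demand point can therefore follow an open path when a short one exists. Otherwise it draws a new path from what the earlier paths have left of the fractional solution.

Section 2 gives the formulation and two properties of its solutions. Section 3 describes and analyzes the algorithm, and Section 4 lists open questions.

## 2 On the edge formulation of the IMFLP and its LP-relaxation

A *path on* an interval $J$ of levels is a tuple $p=(p_l)_{l\in J}$ with $p_l\in V_l$. Following [7], let $y_i$ indicate that facility $i$ is open, $x_{ki}$ that $k$ uses $i$, and $z_{kij}$ that $k$ uses the edge $(i,j)$. Put $f(y)=\sum_i f_iy_i$ and
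$$C(x,z)=\sum_{k\in D}\Big(\sum_{l\in I_k}\sum_{i\in V_l}a_{kl}\,c(o_{kl},i)\,x_{ki}+\sum_{l=s_k+1}^{t_k}\ \sum_{(i,j)\in V_{l-1}\times V_l}w_{kl}\,c(i,j)\,z_{kij}\Big).$$
The relaxation $(\mathbf P_{LP})$ is
$$
\begin{aligned}
\text{minimize }\ &C(x,z)+f(y)\\
\text{subject to }\ &\textstyle\sum_{i\in V_l}x_{ki}=1, && k\in D,\ l\in I_k,\\
&\textstyle\sum_{j\in V_{l+1}}z_{kij}=x_{ki}, && k\in D,\ s_k\le l<t_k,\ i\in V_l,\\
&\textstyle\sum_{i\in V_{l-1}}z_{kij}=x_{kj}, && k\in D,\ s_k<l\le t_k,\ j\in V_l,\\
&x_{ki}\le y_i, && k\in D,\ l\in I_k,\ i\in V_l,\\
&x,y,z\ge0.
\end{aligned}
$$
With 0–1 variables it describes the IMFLP exactly. Hence its value $C_{LP}$ is at most the optimum $C_{OPT}$.

For a real function $\sigma$ on the paths on $J$, the *load* of facility $i$ is $\sigma_i=\sum_{p\ni i}\sigma(p)$. The variables of a demand point $k$ form a unit flow in an acyclic network. Decomposing this flow gives a probability distribution on polynomially many paths on $I_k$. Its loads are $x_{ki}\le y_i$, and its expected cost is the contribution of $k$ to $C(x,z)$.

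A *frame* $e$ consists of a point $o_e$, its *center*, and a nonempty interval $J_e=\{s,\dots,t\}$ of levels. The *tour length* of a path $p$ on $J_e$ is
$$T_e(p)=c(o_e,p_s)+\sum_{l=s}^{t-1}c(p_l,p_{l+1})+c(p_t,o_e).$$
For a path on a larger interval, $T_e$ refers to its restriction to $J_e$. By the triangle inequality, every facility on the tour is within $T_e(p)/2$ of $o_e$, and shrinking $J_e$ does not increase $T_e(p)$.

The first lemma is the subtraction property. Its proof uses the dynamic programming values known as work functions in the theory of metrical task systems [4].

**Lemma 1** *Let $e$ be a frame, and let $\sigma$ be a real function, possibly with negative values, on the paths on $J_e$, with $\sum_p\sigma(p)=1$. Then there is a probability distribution $\mu$ on these paths such that*
$$\mu_i\le\max\{\sigma_i,0\}\ \text{ for all } i,\qquad \sum_p\mu(p)T_e(p)\le\sum_p|\sigma(p)|\,T_e(p).$$
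*Given the rational loads $\sigma_i$, such a $\mu$ can be found in polynomial time.*

**Proof.** Write $\sigma_i^+=\max\{\sigma_i,0\}$ and $B=\sum_p|\sigma(p)|T_e(p)$. Consider the linear program that minimizes $\sum_p\mu(p)T_e(p)$ over distributions with $\mu_i\le\sigma_i^+$. Its dual maximizes $v-\sum_i\pi_i\sigma_i^+$ subject to $\pi\ge0$ and $v\le T_e(p)+\sum_{i\in p}\pi_i$ for all $p$. The dual is feasible, so it suffices to show that every dual solution has value at most $B$.

Let $J_e=\{s,\dots,t\}$. For every point $\xi$, define $W_{s-1}(\xi)=c(o_e,\xi)$ and
$$W_l(\xi)=\min_{i\in V_l}\big(W_{l-1}(i)+\pi_i+c(i,\xi)\big),\qquad l\in J_e.$$
Each $W_l$ is 1-Lipschitz, and $W_t(o_e)=\min_p\big(T_e(p)+\sum_{i\in p}\pi_i\big)\ge v$.

For $i\in V_l$, put $u_i=W_l(i)-W_{l-1}(i)$. Choosing $i$ itself in the minimum gives $u_i\le\pi_i$. Since $W_{l-1}$ is 1-Lipschitz and $\pi\ge0$, we also have $u_i\ge0$.

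For any path $p$, with $p_{s-1}=p_{t+1}=o_e$, telescoping gives
$$W_t(o_e)-\sum_{l\in J_e}u_{p_l}=\sum_{l=s-1}^{t}\big(W_l(p_{l+1})-W_l(p_l)\big).$$
The right side has absolute value at most $T_e(p)$. Multiplying by $\sigma(p)$ and summing over $p$, we obtain
$$v\le W_t(o_e)\le\sum_iu_i\sigma_i+B\le\sum_i\pi_i\sigma_i^++B.$$

To compute $\mu$, write the primal program in edge variables, solve it, and decompose the flow into paths. ■

A *request* is a frame $e$ with a weight $\omega_e\ge0$. We next replace each demand point by requests. The division into phases resembles the one used in page migration [3]. This is the only place where condition (1) is needed.

**Lemma 2** *Let $k\in D$, and let $p^*$ minimize $\mathrm{cost}_k$ over all paths on $I_k$. In polynomial time one can find requests whose intervals partition $I_k$, such that $A_k(p)=\sum_e\omega_eT_e(p)$ satisfies, for every path $p$ on $I_k$:*

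*a) $A_k(p)\le36\,\mathrm{cost}_k(p)$;*

*b) $\mathrm{cost}_k(p)\le11\,\mathrm{cost}_k(p^*)+5A_k(p)$.*

**Proof.** We omit the index $k$. The path $p^*$ is found by a shortest path computation. Cut $I$ into phases $J_1,J_2,\dots$ with first levels $l_1=s<l_2<\cdots$ as follows. Put $\omega_j=w_{l_j}+a_{l_j}$, and let $l_{j+1}$ be the first level $l>l_j$ of $I$, if there is one, with
$$w_l<\omega_j/2\qquad\text{or}\qquad a_{l_j+1}+\dots+a_l>\omega_j.$$
Request $j$ has center $p^*_{l_j}$, interval $J_j$ and weight $\omega_j$. The stopping rule and (1) give
$$\sum_{l\in J_j}a_l\le2\omega_j,\qquad \frac{\omega_j}2\le w_l\le2\omega_j\ \ (l\in J_j\setminus\{l_j\}),\qquad w_{l_{j+1}}\le2\omega_j. \tag{2}$$
Let $\delta_l=c(p_l,p^*_l)$.

a) Let $\alpha_l$ be the supply cost on level $l$ of $p$ and $p^*$ together. Let $\beta_l$ be their joint carrying cost from level $l-1$ to level $l$. The triangle inequality gives $\alpha_l\ge a_l\delta_l$ and $\beta_l\ge w_l|\delta_l-\delta_{l-1}|$.

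Fix a phase $j$ other than the last, put $m=l_{j+1}$, and let sums run over $l_j<l\le m$. By (2), $w_m\le4w_l$ for all these $l$. Therefore
$$w_m\delta_m\le w_m\delta_{l'}+4\sum\beta_l\qquad\text{whenever } l_j\le l'\le m.$$
If $w_m<\omega_j/2$, take $l'=l_j$. Otherwise $\sum a_l>\omega_j\ge w_m/2$. We then take the $l'\in\{l_j+1,\dots,m\}$ with the smallest $\delta_{l'}$, which gives $w_m\delta_{l'}\le2\sum\alpha_l$. Adding $a_m\delta_m\le\alpha_m$, we find in both cases
$$\omega_{j+1}\delta_{l_{j+1}}\le\tfrac12\omega_j\delta_{l_j}+4\sum(\alpha_l+\beta_l).$$

Also $\omega_1\delta_s=a_s\delta_s\le\alpha_s$. Hence $X=\sum_j\omega_j\delta_{l_j}$ satisfies $X\le X/2+4(\mathrm{cost}(p)+\mathrm{cost}(p^*))$, and so $X\le16\,\mathrm{cost}(p)$.

The tour length $T_j(p)$ is at most $2\delta_{l_j}$ plus twice the length of $p$ inside $J_j$. By (2),
$$A(p)\le2X+4\,\mathrm{cost}(p)\le36\,\mathrm{cost}(p).$$
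For $p=p^*$ we have $X=0$, so $A(p^*)\le4\,\mathrm{cost}(p^*)$.

b) Put $H_j=(T_j(p)+T_j(p^*))/2$. Then $\delta_l\le H_j$ for $l\in J_j$, and (2) gives the following bounds.

- The supply costs of $p$ in phase $j$ exceed those of $p^*$ by at most $2\omega_jH_j$.
- The steps of $p$ inside phase $j$ cost at most $2\omega_jT_j(p)$.
- The step of $p$ from phase $j$ to phase $j+1$ costs at most $2\omega_jH_j+\omega_{j+1}H_{j+1}$ more than that of $p^*$.

Summing, $\mathrm{cost}(p)\le\mathrm{cost}(p^*)+2A(p)+\frac52(A(p)+A(p^*))$. The claim follows from the bound on $A(p^*)$. ■

From now on, fix a rational $\varepsilon>0$ and put $\theta=(1+\varepsilon)/\varepsilon$. We use the filtering technique of [13,14] in the following form.

**Remark 3** *If a distribution on paths has expected tour length at most $B$, then by Markov's inequality the paths with tour length at most $\theta B$ have probability at least $1/(1+\varepsilon)$. Conditioning on them multiplies each load by at most $1+\varepsilon$.*

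## 3 A constant-factor approximation algorithm for IMFLP

Let $(x,y,z)$ be a rational feasible solution of $(\mathbf P_{LP})$. Replace all demand points by the requests of Lemma 2. By restriction, each request $e$ inherits a distribution on paths on $J_e$ with loads at most $y$. Let $C_e$ be its expected tour length. Lemma 2a) gives
$$\sum_e\omega_eC_e\le36\,C(x,z). \tag{3}$$

We need the following constants, which depend only on $\varepsilon$:
$$L=\{2^j\lceil4\theta^2\rceil:\ 0\le j<\lceil36\theta^2\rceil\},\qquad\bar\lambda=\max L,\qquad\Lambda=8\bar\lambda+4.$$

The *radius* $r_e$ of a request is the smallest integer power of $\Lambda$ that is at least $\theta(C_e+\kappa)$. The number $\kappa>0$ serves only to keep the radii positive. If $\sum_e\omega_eC_e>0$, take $\kappa=\sum_e\omega_eC_e/\sum_e\omega_e$. Otherwise, take $\kappa$ of polynomial size such that $1260\,\theta\Lambda^2\kappa\sum_e\omega_e$ is smaller than every positive product of a weight and a distance.

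The algorithm has two parts. The first replaces the requests of each radius by well separated frames, called *boxes*. The second opens facilities for the boxes of all radii together.

**Approximation algorithm, first part**

Treat each radius $r$ separately. Two frames *conflict* if their intervals intersect and their centers are at distance at most $\Lambda r$. In particular, a frame conflicts with itself.

- Make a copy of each request of radius $r$. The copy is an *active* frame and *represents* that request. The weight of an active frame is always the total weight of the requests it represents.
- While active frames remain, perform a *round* consisting of steps (A), (B) and (C).
  - **(A)** Scan the active frames by nonincreasing number of levels. Delete the scanned frame if its interval is contained in that of a conflicting frame which was scanned earlier and is still active. That frame takes over its requests.
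  - **(B)** Let $U$ be the set of active frames. For $g\in U$, let $N(g)$ be the set of frames currently in $U$ that conflict with $g$. Repeat until $U$ is empty:
    - Choose $g\in U$ for which $N(g)$ has the largest weight.
    - Let $g^-\in N(g)$ have the lowest first level and $g^+\in N(g)$ the highest last level. Call $g^-,g,g^+$ *selected*.
    - Create up to three boxes of radius $r$: the frame $g$, the part of $g^-$ below $J_g$, and the part of $g^+$ above $J_g$. Each keeps its center, and empty parts are omitted.
    - Mark the frames of $N(g)$ *finished*, and remove $N(g^-)\cup N(g)\cup N(g^+)$ from $U$.
  - **(C)** Delete the finished frames. For each other active frame $h$, find the frames selected in this round that conflict with $h$, and remove their intervals from $J_h$. Delete $h$ if no level is left.

**Lemma 4**

*a) The procedure is well defined and runs in polynomial time. No two boxes of the same radius conflict.*

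*b) Each box $b$, of radius $r_b$, has a distribution $\mu^b$ with loads at most $(1+\varepsilon)y$ on paths $p$ with $T_b(p)\le r_b$.*

*c) There are integers $m_e\ge1$ with $\sum_e\omega_er_em_e^2\le15\sum_e\omega_er_e$ such that the interval of each request $e$ is covered by the intervals of at most $6m_e$ boxes. These boxes have radius $r_e$, and their centers are within $4m_e\Lambda r_e$ of $o_e$.*

**Proof.** a) Selected frames are finished, so a frame $h$ shortened in (C) is not selected. By (A), a selected frame that conflicts with $h$ has an interval that meets $J_h$ but is not contained in it. That interval therefore contains an end of $J_h$. Thus (C) removes a prefix and a suffix of $J_h$, and what remains is an interval. Every iteration of (B) finishes a frame, which bounds the running time.

The boxes of one iteration have disjoint intervals. Frames selected later in the same round do not conflict with $g^-$, $g$ or $g^+$. After (C), no active frame conflicts with any box created so far. Hence no two boxes conflict.

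b) A box has the center and radius of some request, and a subinterval of its interval. Apply Remark 3 to the distribution of that request and restrict the paths.

c) Fix a radius $r$. Let $m_e$ be the last round in which $e$ is represented. By the choice of $g$, an iteration of (B) removes from $U$ at most three times the weight that it finishes. So the requests with $m_e\ge m$ carry at most a fraction $(2/3)^{m-1}$ of the weight at radius $r$. The inequality follows from $\sum_{m\ge1}(2m-1)(2/3)^{m-1}=15$.

The boxes of an iteration cover the interval of every frame in $N(g)$, and their centers are within $2\Lambda r$ of the center of that frame. The levels removed from a frame $h$ in (C) are covered by at most two selected frames that conflict with $h$. They are therefore covered by at most six boxes with centers within $3\Lambda r$ of $o_h$.

In each round, give these boxes to the requests represented by the finished or shortened frame. The uncovered part of $J_e$ then always lies in the interval of the representative of $e$, so it is empty after round $m_e$. The representative changes at most once per round, and its center then moves by at most $\Lambda r$. Thus $e$ receives at most $6m_e$ boxes, with centers within $(m_e+3)\Lambda r\le4m_e\Lambda r$ of $o_e$. ■

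Consider the facilities on the levels of a box $b$. Those within distance $2r_b$ of $o_b$ form the *core* of $b$. Those within distance $\Lambda r_b/2$ form its *neighborhood*, which contains the core. By Lemma 4a), boxes of equal radius have disjoint neighborhoods.

**Approximation algorithm, second part**

Maintain a random set $S$ of open facilities, stored as an explicit list of sets with their probabilities. Initially $S=\emptyset$.

- Treat the boxes $b$ by nonincreasing radius, as follows.
  - For each listed set $S$, let $\tau(S)$ be the minimum of $T_b(p)/r_b$ over the paths $p$ on $J_b$ contained in $S$. If there is no such path, put $\tau(S)=\infty$. Otherwise fix a minimizing path.
  - Let $M(\lambda)$ be the sum of $P(S)\tau(S)$ over the listed sets with $\tau(S)\le8\lambda+4$. Choose $\lambda_b\in L$ such that
  $$\theta\,\big(1+\varepsilon+M(\lambda_b)\big)/\varepsilon\le\lambda_b. \tag{4}$$
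  - Call $S$ *sufficient* if $\tau(S)\le8\lambda_b+4$, and let $\eta$ be the probability of this event. Let $\nu(p)$ be the probability that $S$ is sufficient and has minimizing path $p$.
  - Apply Lemma 1 to
  $$\sigma=\frac{(1+\varepsilon)\mu^b-\nu}{1+\varepsilon-\eta},$$
  and filter the result by Remark 3. Call the resulting distribution $\hat\mu$.
  - Leave a sufficient set unchanged. In any other set, *rebuild* $b$: close all facilities in the core of $b$, and then open a path $q^b$ drawn from $\hat\mu$.
  - Replace the probabilities of the resulting sets by a vertex of the polytope
  $$P\ge0,\qquad\sum_SP(S)=1,\qquad\sum_{S\ni i}P(S)\le(1+\varepsilon)^2y_i\quad(i\in F), \tag{5}$$
  and discard the sets of probability zero.
- For each final set, assign every demand point to its cheapest open path.

Passing to a vertex keeps at most $|F|+1$ sets. This is a standard way of keeping a sample space small [11]. With each listed set we associate a sequence of steps that produced it, its *history*. Treating a box changes a set only inside the core of that box, so it does not affect the neighborhood of any other box of the same radius.

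**Lemma 5**

*a) A value $\lambda_b\in L$ satisfying (4) exists. Every path $q$ in the support of $\hat\mu$ has $T_b(q)\le\lambda_br_b$, and its facilities are within $r_b/2$ of $o_b$.*

*b) Just before $b$ is treated, each listed set contains at most one facility per level in the neighborhood of $b$.*

**Proof.** a) Every $\lambda\in L$ is at least 4, so $8\lambda+4\le9\lambda$. For a fixed finite $\tau$, the sum of $\tau/\lambda$ over the $\lambda\in L$ with $\tau\le9\lambda$ is a geometric series of value at most 18. Hence $\sum_{\lambda\in L}M(\lambda)/\lambda\le18$. Since $|L|\ge36\theta^2$, some $\lambda\in L$ has $M(\lambda)\le\lambda/(2\theta^2)$. For this $\lambda$, the left side of (4) is at most $\theta^2(1+M(\lambda))\le\lambda/4+\lambda/2$.

The function $\sigma$ sums to 1, and
$$\sum_p|\sigma(p)|T_b(p)\le\big(1+\varepsilon+M(\lambda_b)\big)r_b/\varepsilon.$$
Lemma 1, Remark 3 and (4) now give $T_b(q)\le\lambda_br_b$. A facility $i$ of $q$ has $\sigma_i>0$, and hence $\mu^b_i>0$. By Lemma 4b), it is within $r_b/2$ of $o_b$.

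b) Suppose that two facilities $i\ne i'$ of the same level are open in the neighborhood of $b$. They were last opened by different boxes. Say $i'$ was opened later, by box $b'$. Then $i$ survived the rebuilding of $b'$, so $c(i,o_{b'})>2r_{b'}$, while $c(i',o_{b'})\le r_{b'}/2$. It follows that $r_{b'}<c(i,i')\le\Lambda r_b$.

Radii are powers of $\Lambda$ and $r_{b'}\ge r_b$, so $r_{b'}=r_b$. But $i'$ lies in the neighborhoods of both $b$ and $b'$, a contradiction. ■

We can now bound the opening probabilities.

**Lemma 6** *The polytope (5) is nonempty in every iteration. Consequently, each facility $i$ is open at the end with probability at most $(1+\varepsilon)^2y_i$.*

**Proof.** The initial distribution satisfies (5). Assume that the distribution satisfies (5) before $b$ is treated. Facilities outside the core of $b$ are not affected by rebuilding, so let $i$ be in the core.

In a sufficient set, the minimizing path has tour length at most $\Lambda r_b$ and thus lies in the neighborhood of $b$. By Lemma 5b), such a set contains $i$ exactly when $i$ is on this path. After rebuilding, $i$ is therefore open with probability $\nu_i+(1-\eta)\hat\mu_i$.

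We have $\hat\mu_i\le(1+\varepsilon)\max\{\sigma_i,0\}$ and $(1-\eta)(1+\varepsilon)\le1+\varepsilon-\eta$. Hence
$$\nu_i+(1-\eta)\hat\mu_i\le\nu_i+\max\{(1+\varepsilon)\mu_i^b-\nu_i,\,0\}=\max\{(1+\varepsilon)\mu^b_i,\ \nu_i\}.$$
Both terms in the last maximum are at most $(1+\varepsilon)^2y_i$: the first by Lemma 4b), the second by the induction hypothesis. ■

We turn to the transportation costs. The path that serves a box may later be broken by many smaller boxes, of many different radii. The next lemma shows that all repairs together lose only a constant factor. A repair is paid for by the length that the path already had near the smaller box, and a potential function prevents this length from being charged again at smaller radii.

**Lemma 7** *Every final set contains, for every box $b_0$, a path $p$ on $J_{b_0}$ with $T_{b_0}(p)\le6\Lambda r_{b_0}$.*

**Proof.** Follow the history of the set. Write $I=J_{b_0}$, $r_0=r_{b_0}$ and $T=T_{b_0}$. For a path $p$ on $I$ and $h>0$, define
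$$\Psi_h(p)=\sum_{l,\,l+1\in I}\min\{c(p_l,p_{l+1}),h\},\qquad\Phi_h(p)=T(p)+4\Psi_h(p).$$

Just after $b_0$ is treated, there is an open path $p$ with $T(p)\le\Lambda r_0$, and so $\Phi_{r_0/2}(p)\le5\Lambda r_0$. This path lies in the neighborhood of $b_0$, so it survives the other boxes of radius $r_0$.

Let $r<r_0$ be a power of $\Lambda$, and let $p$ be a path on $I$ that is open before the boxes of radius $r$ are treated. We claim that afterwards there is an open path $p'$ on $I$ with
$$\Phi_{r/2}(p')\le\Phi_{\Lambda r/2}(p)+2\Lambda r. \tag{6}$$
Applying (6) for $r=r_0/\Lambda,\ r_0/\Lambda^2,\dots$ proves the lemma, since $5\Lambda r_0+2\Lambda r_0/(\Lambda-1)\le6\Lambda r_0$.

*Construction of $p'$.* Let $b$ be a rebuilt box of radius $r$. Consider the maximal intervals of levels on which $p$ stays in the neighborhood of $b$. Call such an interval a *run of $b$* if $p$ visits the core of $b$ during it, and fix one such visit as the *anchor* of the run. All runs are disjoint, because the neighborhoods are.

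Obtain $p'$ by replacing $p$ with $q^b$ on each run of each rebuilt box $b$. Every facility of $p$ that was closed lies in a run, so $p'$ is open. Let $Z$ be the sum of $\lambda_br$ over all runs, where $b$ is the box of the run.

*The tour length.* In the tour of $p$, skip all facilities in runs except the anchors. At each anchor, insert a detour to $o_b$, along the relevant part of $q^b$, back to $o_b$, and back to the anchor. This detour has length at most $(4+\lambda_b)r\le2\lambda_br$. Shortcutting gives the tour of $p'$, so
$$T(p')\le T(p)+2Z. \tag{7}$$

*The truncated length.* A run *touches* the step $(l,l+1)$ if it contains $l$ or $l+1$. Each step is touched by at most two runs. Consider a run of $b$ that contains neither end of $I$. We show that the steps of $p$ which it touches have total length at least $4\lambda_br$.

- Suppose that the run is all of $J_b$, and let $\ell$ be the length of $p$ inside it. This part of $p$ lies in the neighborhood of $b$, so it was still open when $b$ was treated. Since $b$ was rebuilt, $T_b(p)>(8\lambda_b+4)r$. The anchor shows that $T_b(p)\le4r+2\ell$. Thus $\ell>4\lambda_br$.
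- Otherwise, a level adjacent to the run belongs to both $J_b$ and $I$. On that level, $p$ is farther than $\Lambda r/2$ from $o_b$. The steps from there to the anchor have total length more than $(\Lambda/2-2)r=4\bar\lambda r\ge4\lambda_br$.

Since $\Lambda r/2\ge4\lambda_br$, the same lower bound holds after each step is truncated at $\Lambda r/2$. At most two runs contain an end of $I$. Therefore the touched steps contribute at least $\frac12\cdot4(Z-2\bar\lambda r)=2Z-4\bar\lambda r$ to $\Psi_{\Lambda r/2}(p)$.

In $\Psi_{r/2}(p')$, the steps inside a run of $b$ contribute at most $\lambda_br$, and the steps entering and leaving it at most $r/2$ each. As $\lambda_b\ge4$, the touched steps contribute at most $\frac32Z$ in total. The untouched steps are the same in $p$ and $p'$. Hence
$$\Psi_{r/2}(p')\le\Psi_{\Lambda r/2}(p)-\tfrac12Z+4\bar\lambda r. \tag{8}$$

Adding four times (8) to (7), and using $16\bar\lambda\le2\Lambda$, gives (6). ■

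**Theorem 8** *Fix a rational $\varepsilon>0$ and let $\gamma=5\cdot10^5\,\theta\Lambda^2$, so that $\gamma=2^{O(1/\varepsilon^2)}$ for $\varepsilon\le1$. Consider an instance of the IMFLP, with metric distances and satisfying (1), and a rational feasible solution $(x,y,z)$ of $(\mathbf P_{LP})$. In polynomial time, the algorithm lists a probability distribution on feasible solutions such that:*

*a) each facility $i$ is open with probability at most $(1+\varepsilon)^2y_i$;*

*b) every listed solution has transportation costs at most $\gamma\,C(x,z)$.*

**Proof.** Part a) is Lemma 6.

For b), fix a final set and a request $e$. By Lemma 4c), $J_e$ can be partitioned into at most $6m_e$ intervals, each contained in the interval of one of the boxes given there. On each of them, follow the open path that Lemma 7 provides for that box. Measured from $o_e$, each piece has tour length at most $6\Lambda r_e+2\cdot4m_e\Lambda r_e\le14m_e\Lambda r_e$.

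The concatenation $p^e$ of the pieces therefore satisfies $T_e(p^e)\le84m_e^2\Lambda r_e$. By Lemma 4c) and the definition of the radii,
$$\sum_e\omega_eT_e(p^e)\le1260\,\Lambda\sum_e\omega_er_e\le1260\,\theta\Lambda^2\sum_e\omega_e(C_e+\kappa).$$
By the choice of $\kappa$, the left side is at most $2520\,\theta\Lambda^2\sum_e\omega_eC_e$. This includes the case $\sum_e\omega_eC_e=0$, where the choice of $\kappa$ forces the left side to be zero.

For each demand point, concatenate the paths of its requests. This gives an open path on $I_k$, so the solution is feasible. The values $\mathrm{cost}_k(p^*)$ of Lemma 2 sum to at most $C(x,z)$. By Lemma 2b) and (3), the transportation costs are at most
$$\big(11+5\cdot2520\cdot36\,\theta\Lambda^2\big)\,C(x,z)\le\gamma\,C(x,z).$$

It remains to bound the running time. There are at most $n|D|$ requests and at most three times as many boxes. Treating a box requires at most $|F|+1$ shortest path computations and two linear programs of polynomial size. The encoding length of a vertex of (5) is polynomial in $|F|$ and in the encoding lengths of $y$ and $\varepsilon$. The numbers therefore do not grow from one box to the next. ■

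**Derandomization** The distribution is stored explicitly, so no random choices are needed. Return the listed solution with the smallest opening costs. By Theorem 8, its total cost is at most
$$(1+\varepsilon)^2f(y)+\gamma\,C(x,z).$$
Starting from an optimal solution of $(\mathbf P_{LP})$, this is a deterministic constant-factor approximation algorithm for the IMFLP, and it bounds the integrality gap by the same constant. For $\varepsilon\le1$, running it with $\varepsilon/3$ gives the factor $1+\varepsilon$ stated in the introduction.

The set $L$ enters the analysis only through (4) and the bounds $4\le\lambda_b\le\bar\lambda$. For $\varepsilon=14$, the value $\lambda_b=4$ always satisfies (4), because $M(4)\le36$. One may then take $L=\{4\}$ and $\Lambda=36$, which gives an overall guarantee below $10^9$. We have not tried to optimize this number.

Theorem 8 also applies when the opening costs are limited by a budget $B$. Minimize $C(x,z)$ under the additional constraint $f(y)\le B$, and round as above. The resulting solution spends at most $(1+\varepsilon)^2B$ on facilities. Its transportation costs are at most $\gamma$ times those of any solution within the budget.

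## 4 Conclusions

The edge formulation of [7] keeps a constant integrality gap when every demand point has its own interval of levels and its own amounts, provided that distances are metric and condition (1) holds. The rounding rests on the subtraction of flows in Lemma 1, which lets demand points with very different transportation costs share one fractional solution.

Three questions remain open. The first is how close the guarantee for the IMFLP can be brought to the value 3 known for the MFLP. The second is whether condition (1) can be dropped. The third is whether the multi-period problem still has a constant guarantee when a site also pays a setup cost each time it is reopened.
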